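\documentclass[11pt]{article}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newcommand{\pto}{\overset{p}{\to}}
\newcommand{\dto}{\xrightarrow{d}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\UD}{\mathrm{UD}}
\newcommand{\PS}{P_{\mathcal S}}

\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{\textbf{A Short Proof of Root-$r$ Inference for Uniform-Design Double Machine Learning}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Uniform Design Double Machine Learning (UD-DML) estimates an average treatment effect from $r\ll n$ observations chosen without reference to their outcomes. Qu, Xu and Zhang proved that its leading score is conditionally asymptotically normal, that the estimator is asymptotically normal at rate $\sqrt r$, and that a residual variance estimator gives valid Wald intervals. We prove all of these conclusions, under the same assumptions, from one elementary inequality for the joint characteristic function of a sum and its sum of squares. The inequality yields normality and variance consistency together, so the proof needs no separate law of large numbers and no truncation. It holds for each realised design, so the proof needs no subsequence argument. No central limit theorem is quoted. The same argument shows that the Wald interval remains valid when the conditional variance is bounded away from zero in probability but does not converge.
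\end{abstract}

\section{Introduction}

Double machine learning \citep{Chernozhukov2018} fits several flexible regressions on each of several folds, which is costly on a large database. \citet{Qu2026} reduce this cost by fitting on a working sample of size $r$. Their procedure, UD-DML, spreads $r/2$ anchors over the covariate space and takes a nearby unit from each treatment arm at every anchor. Their main result (Theorem~3 of that paper) justifies Wald inference for the population treatment effect from this sample.

The selected observations are dependent, but their outcome residuals are independent once the design is fixed. Two facts about the weighted residuals are needed: their scaled sum is asymptotically normal, and their mean square converges. \citet{Qu2026} prove these separately. For the first, they verify a conditional Lindeberg condition, extract almost surely convergent subsequences by a diagonal argument, and apply the Lindeberg--Feller theorem along them. For the second, the squares may have infinite variance, so they truncate and control three error terms with the power-mean, Chebyshev and Markov inequalities.

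Existing conditional limit theory keeps this division. \citet{Bulinski2017} gives a Lindeberg--Feller theorem for conditionally independent arrays. \citet{Niu2024} give a conditional Lyapunov theorem and a conditional weak law of large numbers. Quoting the latter pair is the shortest earlier route known to us, but it rests on two limit theorems, each with its own proof.

The closest precedent for our argument comes from the theory of self-normalised sums. \citet{Logan1973} studied a sum and its sum of squares through their joint characteristic function, and we take that device from them. The link between normality of the sum and stability of the squares goes back to \citet{Raikov1938}; general joint limits for triangular arrays appear in \citet{Mason2005} and \citet{Li2026}. We estimate the joint characteristic function by the Taylor expansion and product comparison used in the textbook proof of the central limit theorem \citep[Section~27]{Billingsley1995}.

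Our contribution is to use these classical ideas to replace both halves of the original argument by a single finite-sample bound. Including the sum of squares only changes the coefficient $t^2/2$ in the Taylor expansion to $t^2/2-\ii s$, so convergence of the mean square requires no further estimate. The score identity and the comparison of the selected and population targets follow \citet{Qu2026}; we prove them in condensed form and assume none of that paper's results. The only limit theorems used without proof are bounded convergence, L\'evy's continuity theorem, and Slutsky's theorem with continuous mapping.

Section~\ref{sec:method} describes the estimator and states the results, and Section~\ref{sec:conclusion} comments on their scope. All proofs are in Appendix~\ref{app}.

\section{Methodology}\label{sec:method}

\subsection{The Common-Skeleton Working Sample}

Let $(Y_i,W_i,\bm X_i)$, $i=1,\ldots,n$, be i.i.d.\ copies of a real outcome, a binary treatment and a covariate vector in $\mathbb R^p$. Put $m_g(\bm x)=E(Y\mid\bm X=\bm x,W=g)$ and $\tau=m_1-m_0$. Consistency, unconfoundedness and overlap are assumed throughout, so that the average treatment effect is
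\[
\theta_0=E\{Y(1)-Y(0)\}=E\{\tau(\bm X)\}.
\]

The design works with the first $q$ principal-component scores $\bm Z_i\in\mathbb R^q$ of the standardised covariates. Let $T:\mathbb R^q\to[0,1]^q$ apply the empirical distribution function of these scores in each coordinate. A lattice design with $r_p=r/2$ points is mapped through the empirical marginal quantiles to anchors $\bm v_1,\ldots,\bm v_{r_p}\in\mathbb R^q$. For $j=1,\ldots,r_p$ in turn, $i_j^g$ is the unused unit in arm $g$ whose score is nearest to $\bm v_j$, with ties going to the smallest index. The working sample $\mathcal S$ consists of these $r$ distinct indices, and the matching radii are
\[
\rho_g=\max_{1\le j\le r_p}\|\bm Z_{i_j^g}-\bm v_j\|_2,\qquad g\in\{0,1\}.
\]
We write $\PS$ and $P_n$ for averages over $\mathcal S$ and over all $n$ units.

Let $\mathcal K$ be a positive-definite kernel on $[0,1]^q$ with reproducing-kernel Hilbert space $\mathcal H$, and set
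\[
\mu_n=\frac1{r_p}\sum_{j=1}^{r_p}\mathcal K\bigl(T(\bm v_j),\cdot\bigr)-\frac1n\sum_{i=1}^n\mathcal K\bigl(T(\bm Z_i),\cdot\bigr).
\]
Expanding $\|\mu_n\|_{\mathcal H}^2$ gives the three double sums that define the squared generalized empirical $F$-discrepancy of the anchors \citep{Zhang2023}.

\subsection{The Estimator and Its Variance}

Split $\mathcal S$ into a fixed number of folds. For $i\in\mathcal S$, let $\widehat e_i$ and $\widehat m_{g,i}$ be the propensity and outcome-regression predictions at $\bm X_i$ from the other folds. Define
\[
a_i=\frac{W_i}{\widehat e_i}-\frac{1-W_i}{1-\widehat e_i},\qquad
\widehat\xi_i=a_i(Y_i-\widehat m_{W_i,i}).
\]
The UD-DML estimator and its variance estimator are
\[
\widehat\theta_{\UD}=\PS(\widehat m_1-\widehat m_0+\widehat\xi\,),\qquad
\widehat\sigma_{\UD}^2=\PS\widehat\xi^{\,2},\qquad
\widehat V_{\UD}=\widehat\sigma_{\UD}^2/r.
\]

Let $\mathcal R_n$ denote the auxiliary randomness in the design, the folds and the propensity fit, and let
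\[
\mathcal G_n=\sigma(\bm X_1,W_1,\ldots,\bm X_n,W_n,\mathcal R_n).
\]
None of these three operations uses the outcomes, so $\mathcal S$, the fold labels and the weights $a_i$ are $\mathcal G_n$-measurable. The analysis involves the unobserved quantities
\[
\varepsilon_i=Y_i-m_{W_i}(\bm X_i),\qquad
\xi_i=a_i\varepsilon_i,\qquad
\delta_{g,i}=\widehat m_{g,i}-m_g(\bm X_i).
\]

\subsection{A Joint Bound and Root-$r$ Inference}

The probabilistic part of the proof rests on the following inequality, in which $\ii$ is the imaginary unit.

\begin{lemma}[Joint characteristic-function bound]\label{lem:joint}
Fix $t,s\in\mathbb R$ and put $\lambda=t^2/2-\ii s$. There is a constant $C$, depending only on $(t,s)$, such that for every $\nu\in(0,1]$ and all independent centred real variables $U_1,\ldots,U_r$ with finite moments of order $2+\nu$,
\[
\left|E\exp\Bigl\{\ii t\sum_jU_j+\ii s\sum_jU_j^2\Bigr\}
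-\exp\Bigl\{-\lambda\sum_jEU_j^2\Bigr\}\right|
\le C\sum_jE|U_j|^{2+\nu}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:lemma}. The squares enter through a bounded function, which is why neither fourth moments nor truncation are needed. Since $C$ does not depend on $r$ or on the laws of the $U_j$, the bound applies directly to conditional laws.

\begin{assumption}[Conditions for inference]\label{as:main}
As $n\to\infty$, the following hold.

(i) The budget satisfies $r\to\infty$ and $r/n\to0$. Given all covariates and treatments, $\mathcal R_n$ is independent of $(Y_1,\ldots,Y_n)$.

(ii) There are constants $\epsilon,\nu,\sigma_{\UD}\in(0,\infty)$ such that $\epsilon\le\widehat e_i\le1-\epsilon$ for $i\in\mathcal S$ and
\[
M_n:=\frac1r\sum_{i\in\mathcal S}E(|\varepsilon_i|^{2+\nu}\mid\mathcal G_n)=O_P(1),\qquad
\sigma_{r,n}^2:=\frac1r\sum_{i\in\mathcal S}E(\xi_i^2\mid\mathcal G_n)\pto\sigma_{\UD}^2.
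\]

(iii) The regression errors satisfy $\PS(\delta_0^2+\delta_1^2)=o_P(1)$ and
\[
B_{r,n}:=\frac1r\sum_{i\in\mathcal S}(\delta_{1,i}-\delta_{0,i}-a_i\delta_{W_i,i})=o_P(r^{-1/2}).
\]

(iv) We have $E\{\tau(\bm X)^2\}<\infty$ and $\tau(\bm X_i)=f_\tau\{T(\bm Z_i)\}+b_\tau(\bm X_i)$, where $f_\tau\in\mathcal H$, the function $f_\tau\circ T$ is $L_\tau$-Lipschitz on the set of scores and anchors, and
\[
\Delta_{\tau,n}:=\|\mu_n\|_{\mathcal H}\|f_\tau\|_{\mathcal H}
+\frac{L_\tau}2(\rho_0+\rho_1)+|(\PS-P_n)b_\tau|=o_P(r^{-1/2}).
\]
\end{assumption}

With the standing conventions above, parts (i)--(iii) are Assumption~1 of \citet{Qu2026}; substituting for $a_i$ recovers their expression for $B_{r,n}$. Part (iv) lists the conditions of their Corollary~1. The next statement is therefore their Theorem~3 in full.

\begin{theorem}[Root-$r$ normality and studentisation]\label{thm:main}
Under Assumption~\ref{as:main}, for every $t\in\mathbb R$,
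\begin{equation}\label{eq:cf}
E\left[\exp\Bigl\{\frac{\ii t}{\sqrt r}\sum_{i\in\mathcal S}\xi_i\Bigr\}\,\middle|\,\mathcal G_n\right]
\pto\exp\bigl(-t^2\sigma_{\UD}^2/2\bigr).
\end{equation}
Moreover,
\begin{gather}
\sqrt r(\widehat\theta_{\UD}-\theta_0)=\frac1{\sqrt r}\sum_{i\in\mathcal S}\xi_i+o_P(1)\dto\mathcal N(0,\sigma_{\UD}^2),\label{eq:clt}\\
\widehat\sigma_{\UD}^2\pto\sigma_{\UD}^2,\qquad
(\widehat\theta_{\UD}-\theta_0)/\widehat V_{\UD}^{1/2}\dto\mathcal N(0,1).\label{eq:stud}
\end{gather}
In particular, the interval $\widehat\theta_{\UD}\pm z_{1-\alpha/2}\widehat V_{\UD}^{1/2}$ covers $\theta_0$ with probability tending to $1-\alpha$.
\end{theorem}

Appendix~\ref{app:theorem} applies Lemma~\ref{lem:joint} once to find the joint limit of $\sqrt r\,\PS\xi$ and $\PS\xi^2$, and then compares these with their fitted versions. Because the lemma is a finite-sample bound, the summands may also be rescaled by the realised conditional standard deviation. This gives a small extension, proved in Appendix~\ref{app:corollary}.

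\begin{corollary}[Coverage without variance stabilisation]\label{cor}
In Assumption~\ref{as:main}(ii), replace the convergence of $\sigma_{r,n}^2$ by $1/\sigma_{r,n}=O_P(1)$. Then $\widehat\sigma_{\UD}/\sigma_{r,n}\pto1$ and $(\widehat\theta_{\UD}-\theta_0)/\widehat V_{\UD}^{1/2}\dto\mathcal N(0,1)$.
\end{corollary}

\section{Conclusions}\label{sec:conclusion}

Asymptotic normality and variance consistency for UD-DML come from the two coordinates of one limit, which follows from a second-order Taylor expansion. The geometry of the design enters only when the selected target is compared with the population target. The rest of the proof applies to any outcome-independent selection of distinct units.

The calibration and transport rates in Assumption~\ref{as:main}(iii)--(iv) remain hypotheses, as they are in \citet{Qu2026}. Checking them for a given learner and covariate distribution is a separate problem.

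\appendix
\section{Technical Details}\label{app}

\subsection{Proof of Lemma~\ref{lem:joint}}\label{app:lemma}

\begin{proof}
For real $u$, define remainders $R_1$ and $R_2$ by
\[
e^{\ii(tu+su^2)}=1+\ii tu-\lambda u^2+R_1(u),\qquad
e^{-\lambda u^2}=1-\lambda u^2+R_2(u).
\]
Both remainders are $O(|u|^3)$ on $|u|\le1$ by Taylor's theorem. Both are $O(u^2)$ on $|u|\ge1$, because the two exponentials have modulus at most one. Hence $|R_k(u)|\le c\min(u^2,|u|^3)\le c|u|^{2+\nu}$ for $k=1,2$, with $c=c(t,s)$.

Put $\sigma_j=(EU_j^2)^{1/2}$. Since $EU_j=0$, and $\sigma_j^{2+\nu}\le E|U_j|^{2+\nu}$ by Jensen's inequality,
\[
\bigl|Ee^{\ii(tU_j+sU_j^2)}-e^{-\lambda\sigma_j^2}\bigr|
=|ER_1(U_j)-R_2(\sigma_j)|\le2c\,E|U_j|^{2+\nu}.
\]
For complex numbers of modulus at most one, changing one factor at a time gives $|\prod_jz_j-\prod_jw_j|\le\sum_j|z_j-w_j|$. By independence, the lemma follows with $C=2c$.
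\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{app:theorem}

\begin{proof}
Write $A_n=\sqrt r\,\PS\xi$ and $Q_n=\PS\xi^2$, and note that $|a_i|\le1/\epsilon$. We may assume $\nu\le1$, since $|u|^3\le1+|u|^{2+\nu}$ when $\nu>1$.

\medskip\noindent\emph{The joint limit.}
Let $\pi(\cdot\mid\bm x,w)$ be the conditional law of $Y$ given $(\bm X,W)=(\bm x,w)$. By i.i.d.\ sampling and Assumption~\ref{as:main}(i), the law of $(Y_1,\ldots,Y_n)$ given $\mathcal G_n$ is $\bigotimes_i\pi(\cdot\mid\bm X_i,W_i)$. Under this law $\mathcal S$ and the $a_i$ are fixed, so the variables $U_i=\xi_i/\sqrt r$, $i\in\mathcal S$, are independent and centred. On the event $\{M_n<\infty\}$, whose probability tends to one, Lemma~\ref{lem:joint} gives
\begin{equation}\label{eq:key}
\Bigl|E\bigl\{e^{\ii(tA_n+sQ_n)}\mid\mathcal G_n\bigr\}-e^{-\lambda\sigma_{r,n}^2}\Bigr|
\le C\epsilon^{-2-\nu}r^{-\nu/2}M_n=o_P(1).
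\end{equation}
Thus the conditional expectation converges in probability to $\exp(-t^2\sigma_{\UD}^2/2+\ii s\sigma_{\UD}^2)$. The case $s=0$ is \eqref{eq:cf}. By bounded convergence the unconditional expectation has the same limit, which is the characteristic function of $(\sigma_{\UD}N,\sigma_{\UD}^2)$ with $N\sim\mathcal N(0,1)$. Pointwise convergence of characteristic functions to a characteristic function implies convergence in distribution (L\'evy's theorem), so
\begin{equation}\label{eq:oracle}
A_n\dto\mathcal N(0,\sigma_{\UD}^2),\qquad Q_n\pto\sigma_{\UD}^2.
\end{equation}

\medskip\noindent\emph{The target.}
Put $\varphi=f_\tau\circ T$. Adding and subtracting the average of $\varphi$ over the anchors, and using the reproducing property,
\[
(\PS-P_n)\tau=\langle f_\tau,\mu_n\rangle_{\mathcal H}
+\frac1r\sum_{g=0}^1\sum_{j=1}^{r_p}\bigl\{\varphi(\bm Z_{i_j^g})-\varphi(\bm v_j)\bigr\}
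+(\PS-P_n)b_\tau.
\]
Bounding the first term by Cauchy--Schwarz, as in \citet{Hickernell1998}, and the second by the Lipschitz condition gives $|(\PS-P_n)\tau|\le\Delta_{\tau,n}$. Also $rE\{(P_n\tau-\theta_0)^2\}=(r/n)\operatorname{Var}\{\tau(\bm X)\}\to0$. Therefore $\sqrt r(\PS\tau-\theta_0)=o_P(1)$.

\medskip\noindent\emph{The fitted quantities.}
By definition, $\widehat\xi_i=\xi_i-a_i\delta_{W_i,i}$ and $\widehat m_{1,i}-\widehat m_{0,i}=\tau(\bm X_i)+\delta_{1,i}-\delta_{0,i}$. Averaging these identities gives the first line below, and the triangle inequality in $L_2(\PS)$ gives the second:
\begin{equation}\label{eq:plug}
\begin{aligned}
\sqrt r(\widehat\theta_{\UD}-\theta_0)-A_n&=\sqrt r\,B_{r,n}+\sqrt r(\PS\tau-\theta_0)=o_P(1),\\
\bigl|\widehat\sigma_{\UD}-Q_n^{1/2}\bigr|&\le\epsilon^{-1}\bigl\{\PS(\delta_0^2+\delta_1^2)\bigr\}^{1/2}=o_P(1).
\end{aligned}
\end{equation}
The two rates come from Assumption~\ref{as:main}(iii) and the preceding step. Slutsky's theorem, applied to \eqref{eq:oracle} and \eqref{eq:plug} with $\sigma_{\UD}>0$, gives \eqref{eq:clt} and \eqref{eq:stud}, and hence the stated coverage.
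\end{proof}

\subsection{Proof of Corollary~\ref{cor}}\label{app:corollary}

\begin{proof}
The event $\{\sigma_{r,n}>0,\ M_n<\infty\}$ belongs to $\mathcal G_n$ and has probability tending to one; ratios with denominator $\sigma_{r,n}$ may be set to zero outside it. On this event, apply Lemma~\ref{lem:joint} to $U_i=\xi_i/(\sqrt r\,\sigma_{r,n})$. The conditional variances now sum to one, and the bound in \eqref{eq:key} gains the factor $\sigma_{r,n}^{-2-\nu}=O_P(1)$. The argument for \eqref{eq:oracle} then gives $A_n/\sigma_{r,n}\dto\mathcal N(0,1)$ and $Q_n/\sigma_{r,n}^2\pto1$. The remainders in \eqref{eq:plug} were bounded without using convergence of $\sigma_{r,n}$, and they stay $o_P(1)$ after division by $\sigma_{r,n}$. Slutsky's theorem completes the proof.
\end{proof}

\end{document}
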